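\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Decoy Erasure Patterns and a Short Proof of the Bootstrap Theorem for Oblivious Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We give a short proof of the bootstrap theorem of Wang and Ishwar. The theorem provides achievable rates for $1$-out-of-$m$ string oblivious transfer (OT) over the binary erasure channel or source, when the parties are semi-honest, the strings are independent and uniform, and each unselected string has to be hidden only individually ({\em disjoint privacy}). In our proof the receiver sends his erasure pattern together with $m-1$ {\em decoys}, and the sender pads each string with a linear hash taken over the corresponding pattern. This two-message protocol has perfect disjoint privacy and attains every bootstrap rate without sub-protocols, auxiliary masks, or an encoding tree. For erasure probability $p$, independent decoys give the rate $p(1-p)$, which is at least half of capacity for every $m$. We also verify the original bootstrap protocol, and we include short proofs, along known lines, of the accompanying capacity bounds.
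\end{abstract}

\section{Introduction}

In $1$-out-of-$m$ {\em string oblivious transfer} (OT) \cite{EGL}, Bob retrieves one of Alice's $m$ strings. Alice should not find out which one, and Bob should not find out the others. When the resource is a binary erasure channel and the other strings must be hidden jointly, the best rate decays like $1/m$. Wang and Ishwar \cite{WI} asked only that each of them be hidden individually, which they called {\em disjoint privacy}. Their title result, the {\em bootstrap theorem}, shows that for independent uniform strings a rate of order $1/\log m$ is then achievable. Their argument first builds a sample-wise OT protocol, then runs it several times on auxiliary masking strings, and finally distributes the masks over an encoding tree. The privacy of the tree is checked in \cite{WI} on an example, and we know of no other published proof.

In this paper we obtain the rates of that theorem directly. Bob hides his true erasure pattern among $m-1$ simulated ones, and Alice derives one key from each pattern. Bob is protected because his message has the same law for every selection. Alice is protected because every simulated pattern covers many erased bits. The analysis, all of which is in Section~\ref{sec:decoy}, needs only the law of large numbers and a union bound. It also gives more, namely a rate $p(1-p)$ that does not decay with $m$. Since the theorem in \cite{WI} names a particular protocol, Section~\ref{sec:orig} applies the same privacy argument to that protocol. Sections~\ref{sec:upper} and~\ref{sec:sfc} cover the other capacity bounds of \cite{WI}. They use known methods and are not needed for the bootstrap theorem.

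Throughout, security is information theoretic and both parties are semi-honest. OT from noise goes back to \cite{CK}, and its capacity was studied in \cite{IMN,NW,AC} and, for $m$ strings with joint privacy, in \cite{MDPD,SC}. Several of our ingredients come from earlier work. Sending index sets whose law does not depend on the selection is the basic device of these papers, and \cite{AC,SC} form disjoint sets of this kind by labeling the samples independently. Hashing partly known bits into a key is privacy amplification \cite{BBR}. Koyama and Watanabe \cite{KW} let the receiver simulate an independent copy of the channel noise, for two strings and a binary symmetric channel. They also use the fact that encryptions of uniform strings reveal nothing about the keys. In the computational setting, Naor and Pinkas \cite{NP} index masks by digits, much as the bootstrap protocol does, and Kolesnikov and Kumaresan \cite{KK} obtain $m$ keys by hashing along codewords that are pairwise far apart. Our contribution is the use of overlapping decoy patterns for disjoint privacy, with the proof and the rates that follow from it.

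\section{Problem Formulation}

We adopt the model of \cite{WI}. Fix $m\ge2$ and $0<p<1$. Bits and bit strings are added modulo $2$.

\subsection{Resources and Protocols}

In the binary erasure source BES$(p)$, Alice observes $n$ independent uniform bits $X^n$. Bob observes $Y^n$, in which each bit is independently replaced by the symbol $e$ with probability $p$. In the binary erasure channel BEC$(p)$, Alice chooses the bits $X_t$ herself, possibly adaptively. She can turn the channel into the source by sending uniform bits, so we describe our protocols for the source. The parties also have independent local randomness $Z_A$ and $Z_B$, and an error-free discussion channel whose transcript is denoted by $M$.

\subsection{Sample-wise Oblivious Transfer}

Alice holds a $k\times m$ binary matrix $\mathbf A$. Bob holds a selection $B$ of one cell in each row, and he wants the vector $G$ of the $k$ selected bits. The final views are
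\[
V_A=(\mathbf A,Z_A,X^n,M),\qquad V_B=(B,Z_B,Y^n,M).
\]
A rate $R$ is {\em achievable} if, for every $\epsilon>0$ and all large $n$, some protocol has $k/n>R-\epsilon$, lets Bob find $G$ with error probability below $\epsilon$, and satisfies
\begin{align}
I(B;V_A\mid \mathbf A)&<\epsilon, \label{eq:bob}\\
I(\mathbf A;V_B\mid B,G)&<\epsilon. \label{eq:alice}
\end{align}
Privacy is {\em perfect} if these quantities vanish. The largest achievable rate is the capacity $C_{OT,m}$.

\subsection{String Oblivious Transfer with Disjoint Privacy}

Here the columns $\tilde A_1,\ldots,\tilde A_m$ of $\mathbf A$ are independent and uniform. Bob selects a whole column, so $G=\tilde A_B$, where $B$ is uniform on $\{1,\ldots,m\}$ and independent of $\mathbf A$. Condition \eqref{eq:alice} is relaxed to
\begin{equation}\label{eq:disj}
I(\tilde A_j;V_B\mid B,\tilde A_B)<\epsilon\quad\text{for each } j.
\end{equation}
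{\em Perfect disjoint privacy} means that the quantities in \eqref{eq:bob} and \eqref{eq:disj} vanish. The capacity is denoted by $\widetilde C_{OT,m}$.

Put $R_{OT,s}=\min(1-p,\,p/(s-1))$. For integers $s_1,\ldots,s_u\in\{2,\ldots,m\}$ with $\prod_i s_i\ge m$, we call
\begin{equation}\label{eq:boot}
\widetilde R=\Big(\sum_{i=1}^u \frac1{R_{OT,s_i}}\Big)^{-1}
\end{equation}
a {\em bootstrap rate}. The bootstrap theorem \cite[Sec.~IV]{WI} states that every such rate is achieved with perfect disjoint privacy, by a protocol named {\bf BOOT}, so that $\widetilde C_{OT,m}\ge\widetilde R$.

\section{String OT with Disjoint Privacy}\label{sec:decoy}

The {\bf DECOY} protocol is specified by the law of a random vector $W\in\{0,1\}^m$ with $\Pr[W_j=1]=1-p$ for every $j$. We call such a law {\em admissible}, and we put
\[
\theta=\min_{j\ne b}\Pr[W_j=1,\ W_b=0].
\]
The case to keep in mind is that of independent coordinates, in which Bob just simulates $m-1$ further erasure channels.

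\subsection{Decoy Oblivious Transfer Protocol}

\begin{itemize}
\item Independently for each $t\le n$, Bob forms a vector $W^{(t)}$. He sets its $B$-th coordinate to $1$ if $Y_t\ne e$ and to $0$ otherwise. He draws the other coordinates from their conditional law given that one.
\item Bob sends the sets $S_j=\{t:W^{(t)}_j=1\}$, $j=1,\ldots,m$, and independent uniform vectors $v_1,\ldots,v_n\in\mathbb F_2^k$.
\item Alice checks that $\{v_t:t\in S_j\setminus S_b\}$ spans $\mathbb F_2^k$ for all pairs $j\ne b$, and aborts if it does not. Otherwise she sends
\[
\tilde C_j=\tilde A_j+\sum_{t\in S_j}X_tv_t,\qquad j=1,\ldots,m.
\]
\item Since $S_B$ is the set of unerased positions, Bob can remove the sum from $\tilde C_B$ and obtain $\tilde A_B$.
\end{itemize}

\subsection{Analysis and Achievable Rates}

{\em Privacy for Bob.} Whatever the values of $(\mathbf A,B,X^n)$, the vectors $W^{(t)}$ are independent copies of $W$. So Bob's message is independent of $(\mathbf A,B,X^n)$. The rest of Alice's view is determined by this message, $\mathbf A$ and $X^n$. Hence \eqref{eq:bob} vanishes.

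{\em Privacy for Alice.} Condition on $(B,Z_B,Y^n)$, which fixes Bob's message. The matrix $\mathbf A$ and the erased bits remain independent and uniform. If Alice aborts, nothing about $\mathbf A$ is sent. If she does not, her reply is uniform for every value of $X^n$, because $\mathbf A$ is. The erased bits are therefore still uniform once Bob has seen the reply. He now knows $\tilde A_B$, and for $j\ne B$,
\[
\tilde A_j=\Big(\tilde C_j+\sum_{t\in S_j\cap S_B}X_tv_t\Big)+\sum_{t\in S_j\setminus S_B}X_tv_t .
\]
The bracket is known to him. The last sum combines a spanning set with erased bits as coefficients, so it is uniform. In either case $\tilde A_j$ is uniform given $(V_B,\tilde A_B)$, and \eqref{eq:disj} vanishes.

{\em Correctness.} Only an abort causes an error. Let $0<\delta<\theta/2$ and $k=\lfloor n(\theta-2\delta)\rfloor$. By the law of large numbers, with probability tending to one, all the sets $S_j\setminus S_b$ have at least $n(\theta-\delta)$ elements. Now $\ell$ uniform vectors fail to span $\mathbb F_2^k$ only if some nonzero vector is orthogonal to all of them, which has probability at most $2^{k-\ell}$. So Alice aborts with probability at most $o(1)+m^22^{-\delta n}$, and the rate $\theta$ is achieved.

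{\em Choice of the law.} Independent coordinates give $\theta=p(1-p)$. This covers every bootstrap rate with $u\ge2$, because $R_{OT,s_1}\le p$ and $R_{OT,s_2}\le1-p$ imply
\[
\frac1{\widetilde R}\ \ge\ \frac1p+\frac1{1-p}\ =\ \frac1{p(1-p)}.
\]
If $u=1$, then $s_1=m$ and $\widetilde R=R_{OT,m}$. In that case let $W$ be each unit vector with probability $\widetilde R$, the all-one vector with probability $1-p-\widetilde R$, and the zero vector with probability $p-(m-1)\widetilde R$. This law is admissible and has $\theta=\widetilde R$. We have proved our main result.

\begin{theorem}\label{thm:main}
For $m$ independent uniform strings and a BES$(p)$ or BEC$(p)$, the {\bf DECOY} protocol with any admissible law has perfect disjoint privacy and achieves the rate $\theta$. In particular, every bootstrap rate $\widetilde R$ is achievable with perfect disjoint privacy, and
\[
\widetilde C_{OT,m}\ \ge\ \max\big(p(1-p),\,R_{OT,m}\big)\ \ge\ \widetilde R .
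\]
\end{theorem}

At $p=1/2$, for example, this gives the rate $1/4$ for every $m$. Every bootstrap rate there is at most $1/(2\log_2m)$, since $1/R_{OT,s}=2(s-1)\ge2\log_2s$.

\section{Sample-wise OT and the Bootstrap Protocol}\label{sec:orig}

Theorem~\ref{thm:main} gives the rates and the privacy guarantee of the bootstrap theorem. This section shows that the {\bf BOOT} protocol itself has them as well. Both protocols below are those of \cite{WI}.

\subsection{Sample-wise Oblivious Transfer Protocol}

In the {\bf SWOT} protocol, Bob considers the injections from the $km$ cells into $\{1,\ldots,n\}$ that take the selected cells to unerased positions and all other cells to erased positions. He aborts if there are none. Otherwise he sends a uniformly chosen one, $U$, and Alice replies with $\mathbf A_c+X_{U(c)}$ for each cell $c$.

An abort occurs exactly when there are fewer than $k$ unerased or fewer than $k(m-1)$ erased positions. For $k/n\le R_{OT,m}-\delta$ its probability tends to zero. Permuting the positions preserves the law of the erasure pattern and Bob's rule, and it can carry any injection to any other. So, given no abort, $U$ is uniform over all injections, and Bob's message is independent of $(\mathbf A,B,X^n)$. The unselected entries are padded by distinct erased bits. So the law of $V_B$ given $(\mathbf A,B)$ depends on $\mathbf A$ only through $G$. This proves the following.

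\begin{theorem}[\cite{WI}]\label{thm:swot}
For any joint law of $(\mathbf A,B)$ and a BES$(p)$ or BEC$(p)$, {\bf SWOT} is perfectly private and achieves the rate $R_{OT,m}$.
\end{theorem}

\subsection{Bootstrap Protocol}

The {\bf BOOT} protocol gives the indices $j$ distinct digit vectors $(d_1(j),\ldots,d_u(j))$ with $1\le d_i(j)\le s_i$. Alice draws independent uniform $k$-bit masks $\tilde Z_{i,d}$ and sends $\tilde C_j=\tilde A_j+\sum_i\tilde Z_{i,d_i(j)}$ for all $j$. In round $i$, the parties run {\bf SWOT} on fresh samples, with Bob selecting column $d_i(B)$ of $(\tilde Z_{i,1},\ldots,\tilde Z_{i,s_i})$.

Giving $\lfloor n\widetilde R/R_{OT,s_i}\rfloor$ samples to round $i$ achieves the rate \eqref{eq:boot}. Bob's messages come from independent rounds, and none has a law that depends on $(\mathbf A,B,Z_A,X^n)$. Hence \eqref{eq:bob} vanishes.

For Alice's privacy, condition again on $(B,Z_B,Y^n)$. Her replies in round $i$ have the form $\tilde D_{i,d}=\tilde Z_{i,d}+\tilde X_{i,d}$. The pad $\tilde X_{i,d}$ is known to Bob if $d=d_i(B)$, and the other pads are independent and uniform. If a round is not completed, we supply Bob with replies of the same form, made with fresh uniform pads of which he is told the selected one. This only enlarges his view. For fixed pads, the map from the strings and masks to all the $\tilde C_j$ and $\tilde D_{i,d}$ is a bijection. These messages are thus uniform and independent of the pads, and
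\[
\tilde A_j=\tilde C_j+\sum_{i=1}^u\big(\tilde D_{i,d_i(j)}+\tilde X_{i,d_i(j)}\big).
\]
For $j=B$, Bob knows every term. For $j\ne B$, some digit of $j$ differs from that of $B$, so the sum contains an unknown pad and is uniform given his view. Hence \eqref{eq:disj} vanishes.

\begin{theorem}[\cite{WI}]
For $m$ independent uniform strings and a BES$(p)$ or BEC$(p)$, {\bf BOOT} with parameters $s_1,\ldots,s_u\in\{2,\ldots,m\}$, $\prod_is_i\ge m$, has perfect disjoint privacy and achieves the rate \eqref{eq:boot}.
\end{theorem}

\section{Upper Bounds on Capacity}\label{sec:upper}

We now prove the converse stated in \cite{WI} for sample-wise OT with uniform $(\mathbf A,B)$, together with its analogue for disjoint privacy. The method is that of Ahlswede and Csisz\'ar \cite{AC} and of Winkler and Wullschleger \cite{WW}. The resource may be any discrete memoryless channel $P_{Y|X}$ with finite alphabets. A memoryless source is the special case in which Alice's inputs are iid.

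Take protocols with $\epsilon\to0$ and $k\to\infty$. Let $B+s$ be the selection $B$ shifted cyclically by $s$ columns, and let $G_s$ be the bits that it selects, so that $G_0=G$. We need three facts.

\begin{itemize}
\item[(a)] Given $(X^n,M)$, the pair $(\mathbf A,Z_A)$ is independent of $(B,Z_B,Y^n)$. Indeed, the joint probability is a function of $(\mathbf A,Z_A,X^n,M)$ times a function of $(B,Z_B,Y^n,X^n,M)$.

\item[(b)] $I(\mathbf A;Z_B,Y^n\mid B,M)\le\sum_tI(X_t;Y_t)$. To see this, follow the mutual information between the two parties' private variables, given the transcript so far. It starts at zero. A message cannot raise it, being a function of the transcript and of one party's variables. The $t$-th channel use raises it by at most $H(Y_t)-H(Y_t|X_t)$. Its final value is at least the left side.

\item[(c)] Neither $H(G_s\mid B,X^n,M)$ nor $H(G_s\mid B,M)$ varies with $s$ by more than $o(k)$. Indeed, \eqref{eq:bob} gives $I(B;\mathbf A,X^n,M)<\epsilon$, and $B+s$ has the same law as $B$. By Pinsker's inequality, $(B,\mathbf A,X^n,M)$ and $(B+s,\mathbf A,X^n,M)$ are within $2\sqrt\epsilon$ in total variation. A change of $\eta$ in total variation changes the conditional entropy of a $k$-bit variable by at most $\eta k+1$ \cite[Lemma~1]{WW}.
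\end{itemize}

Fano's inequality gives $H(G_0\mid V_B)=o(k)$. By (a), $H(G_0\mid B,X^n,M)=o(k)$, and by (c) the same holds for every $G_s$. Consequently,
\begin{align*}
H(G_1,\ldots,G_{m-1}\mid V_B)&\le H(X^n\mid V_B)+o(k)\\
&\le\textstyle\sum_tH(X_t|Y_t)+o(k).
\end{align*}
By (c), Fano's inequality and (b), we also have
\begin{align*}
H(G_1\mid V_B)&\le H(G_1\mid B,M)\le H(G_0\mid B,M)+o(k)\\
&\le\textstyle\sum_tI(X_t;Y_t)+o(k).
\end{align*}
Under \eqref{eq:alice}, the two left sides are at least $k(m-1)-\epsilon$ and $k-\epsilon$. Under \eqref{eq:disj}, summed over $j$, both are at least $k-m\epsilon$. Since $H(X|Y)$ and $I(X;Y)$ are concave in $P_X$, the two sums are at most $n$ times their values at the average input law. This gives the next theorem.

\begin{theorem}
For a memoryless source with finite alphabets, and with uniform $(\mathbf A,B)$ in the sample-wise problem,
\begin{align*}
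C_{OT,m}&\le\min\big(I(X;Y),\,H(X|Y)/(m-1)\big),\\
\widetilde C_{OT,m}&\le\min\big(I(X;Y),\,H(X|Y)\big).
\end{align*}
For a channel, the right sides are maximized over $P_X$.
\end{theorem}

For erasures, $I(X;Y)\le1-p$ and $H(X|Y)\le p$. The second bound is attained by Theorem~\ref{thm:main} in two ranges. If $1-p\le1/m$, then $R_{OT,m}=1-p$. If $p\le1/m$, let $W$ be each vector with a single zero with probability $p$, and the all-one vector otherwise. This law is admissible and has $\theta=p$.

\begin{corollary}
For a BES$(p)$ or BEC$(p)$, the sample-wise capacity with uniform inputs is $C_{OT,m}=R_{OT,m}$, and
\[
p(1-p)\le\widetilde C_{OT,m}\le\min(p,1-p)\le2p(1-p).
\]
If $\min(p,1-p)\le1/m$, then $\widetilde C_{OT,m}=\min(p,1-p)$.
\end{corollary}

We have not determined $\widetilde C_{OT,m}$ for $1/m<p<1-1/m$.

\section{Secure Function Computation}\label{sec:sfc}

Let Alice and Bob hold $k$ samples $A_i$ and $B_i$ from alphabets of sizes $m_A,m_B\ge2$. Alice wants the $h_A$-bit values $f(A_i,B_i)$ and Bob wants the $h_B$-bit values $g(A_i,B_i)$, where $h=h_A+h_B\ge1$. Perfect privacy means that each view is independent of the other party's samples, given one's own samples and function values. The rate is $k$ divided by the total number of erasure samples used.

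We apply the standard masked table lookup \cite{Gol}. Alice draws uniform $h_A$-bit strings $T_i$ and forms the table with entries $(f(A_i,b)+T_i,\ g(A_i,b))$, indexed by $i$ and $b$. Bob fetches the entries with $b=B_i$ by one run of {\bf SWOT} on $kh$ rows, and he returns their first components to Alice.

By the proof of Theorem~\ref{thm:swot}, his view depends on her samples only through the fetched entries, which consist of his function values and independent uniform bits. Her view depends on his samples only through her function values. The rate is $R_{OT,m_B}/h$, and exchanging the roles gives $R_{OT,m_A}/h$.

\begin{theorem}
For any law of the samples, and a BES$(p)$ or BEC$(p)$ available in both directions, the rate
\[
\frac{\max(R_{OT,m_A},R_{OT,m_B})}{h_A+h_B}
\]
is achievable with perfect privacy.
\end{theorem}

This rate is at least $(h_B/R_{OT,m_A}+h_A/R_{OT,m_B})^{-1}$, the capacity bound stated in \cite[Sec.~V]{WI}. It is also at least the same expression with $m_A$ and $m_B$ exchanged, which is what the protocol described there yields.

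\end{document}
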